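\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{problem}[thm]{Problem}
\newtheorem{prop}{Proposition}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Assigning the tails of the stationary distribution\\ of a linear stochastic system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary covariances of a controllable, time-invariant linear system with additive white noise are known to be described by a Lyapunov-like equation. We ask which \emph{tails} the stationary distribution can have when the feedback may be nonlinear and the control and noise channels may differ. A tail on the Gaussian scale is a large-deviation rate function, homogeneous of degree two. Equivalently, it is the compact star-shaped set filled by a large rescaled swarm of independent particles. We prove that a tail can be maintained if and only if it satisfies a Hamilton--Jacobi condition, which constrains only the outline of this set as seen along the control directions. Neither smoothness nor convexity is assumed, and for ellipsoids the condition is the Lyapunov-like equation. Any such tail can be combined with any positive definite solution of that equation as the covariance, using a smooth static feedback with integrable input. The input can be given finite power if the set is convex, and the distribution is globally attracting if the noise acts in all control directions. We also determine which convex tail bounds on this scale can be met by any controller, and we give an example where they are lighter than linear feedback allows.
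\end{abstract}

\section{Introduction}

Suppose that a particle obeys $dx=u\,dt+dw$ and that its position is to keep a given density $\rho$. There is essentially no obstruction. If $\rho$ is smooth and positive with integrable derivative, the feedback $u=\frac12\frac{d}{dx}\log\rho$ does the job, and so the tails can be as light as we please. Matters change when the control acts through an integrator,
\begin{equation}\label{eq:inertial}
dx_1=x_2\,dt+dw,\qquad dx_2=u\,dt .
\end{equation}
Stationarity of $\E\{x_1^2\}$ now forces $\E\{x_1x_2\}=-1/2$, so position and velocity cannot both have small variance. For a general system
\begin{equation}\label{eq:system}
dx(t)=Ax(t)dt+Bu(t)dt+B_1dw(t),\qquad x(t)\in\mR^n,
\end{equation}
with $(A,B)$ controllable, the corresponding constraint on a stationary covariance $\Sigma$ is the Lyapunov-like equation
\begin{equation}\label{eq:lyap}
p'(A\Sigma+\Sigma A'+B_1B_1')p=0\quad\text{whenever }B'p=0 .
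\end{equation}
Chen, Georgiou and Pavon \cite[Theorem 4]{CGP} show that, if the ranges satisfy $\cR(B)\subseteq\cR(B_1)$, a stabilizing constant gain maintains the Gaussian law $\cN(0,\Sigma)$, $\Sigma>0$, exactly when \eqref{eq:lyap} holds.

One of their motivations is the confinement of swarms and beams of particles. The region occupied by a large swarm, however, is determined by the tails of the distribution. Under linear feedback this region is a multiple of the covariance ellipsoid, and \eqref{eq:lyap} tells the whole story. In the present paper we ask what regions are possible under \emph{arbitrary} control.

The answer is that \eqref{eq:lyap} is the quadratic case of a condition on compact star-shaped sets, and that this condition is necessary and sufficient (Theorem~\ref{thm:main}). Thus the covariance and the tail obey the same equation. It turns out that they are otherwise unrelated, and can be prescribed independently. For instance, a swarm governed by \eqref{eq:inertial} can be held in the shape of a square or of a diagonal cross, but never in the shape of a disc.

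Covariance assignment goes back to Hotz and Skelton \cite{HS}, and its counterpart for colored inputs to Georgiou \cite{G}. Work subsequent to \cite{CGP} includes the description of reachable covariances \cite{LT} and algorithms for non-Gaussian steering with distinct channels \cite{BECH}, both over a finite horizon. Closest to our question is the residence time control of Meerkov and Runolfsson \cite{MR}. They optimize large-deviation exponents over linear feedback, where the rate functions are quadratic, and they identify the role of the condition $\cR(B_1)\subseteq\cR(B)$. For a \emph{given} nonlinear drift, the link between invariant measures and Hamilton--Jacobi equations is the classical one of Freidlin and Wentzell \cite{FW}. Ours is the inverse problem, in which the rate function is given and the drift can be changed only along $\cR(B)$. We know of no earlier solution of it beyond the quadratic and the fully actuated cases.

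Several ideas in the proof are borrowed. Imposing both inequalities of a Hamilton--Jacobi equation at subgradients is due to Barron and Jensen \cite{BJ}. The linear description of stationary controlled laws, and the duality with smooth subsolutions, come from \cite{S,FV}. Steering toward the minimizer in an inf-convolution is the device of \cite{CLSS}, and our solution of a divergence equation is a variant of Bogovski\u{\i}'s formula \cite{B}. The main new ingredient is an a priori estimate for subsolutions (Lemma~\ref{lem:estimate}). It gives the lower bound on the tail without ellipticity and without continuity of the rate function.

Section~\ref{sec:problem} formulates the problem and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:convex} treats convex tail bounds, and tails heavier than Gaussian. Section~\ref{sec:example} contains two examples, and the Appendix proves a separation lemma.

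\section{Maintaining a distribution with a prescribed tail}\label{sec:problem}

Throughout, $A$, $B$ and $B_1$ are constant, $(A,B)$ is controllable, and $B_1$ is arbitrary.

\subsection{Formulation}

A probability measure $\mu$ on $\mR^n$ is \emph{maintainable} if, on some filtered space with a standard Wiener process $w$, equation \eqref{eq:system} has a solution with $x(t)$ distributed as $\mu$ for all $t\ge0$. The input need only be progressively measurable with locally integrable paths. Nonlinear, dynamic and randomized controllers are all allowed.

A \emph{profile} is a lower semicontinuous function $V:\mR^n\to[0,\infty]$ that vanishes exactly at the origin and satisfies $V(tx)=t^2V(x)$ for $t>0$. It follows that $V(x)\ge c|x|^2$ for some $c>0$. We say that $\mu$ \emph{has tail $V$} if
\begin{equation}\label{eq:ldp}
\limsup_{t\to\infty}t^{-2}\log\mu(tF)\le-\inf_FV,\qquad
\liminf_{t\to\infty}t^{-2}\log\mu(tO)\ge-\inf_OV
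\end{equation}
for all closed sets $F$ and open sets $O$. For example, $\cN(0,\Sigma)$ has tail $\frac12x'\Sigma^{-1}x$.

The \emph{shape} $S=\{V\le1/2\}$ determines $V$, and every compact set that is star-shaped about the origin is the shape of a profile. If $\mu$ has tail $V$, then $N$ independent samples from $\mu$, divided by $t=\sqrt{2\log N}$, converge to $S$ in Hausdorff distance, in probability (cf.\ \cite{DMR}). Indeed, by \eqref{eq:ldp}, the expected number of rescaled samples tends to zero outside any neighborhood of $S$, and to infinity in any open ball that meets $S$.

\begin{problem}\label{problem}
Determine the pairs $(\Sigma,V)$, with $\Sigma>0$, for which some maintainable distribution has mean zero, covariance $\Sigma$ and tail $V$.
\end{problem}

\subsection{The assignability condition}

Define
\[
H(x,p):=p'Ax+\tfrac12|B_1'p|^2,\qquad V_0(\eta):=\min\{V(\xi)\mid \xi\in\eta+\cR(B)\}.
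\]
When $V_0(\eta)<\infty$, let $\Gamma(\eta)$ be the compact set of minimizers. A vector $p$ is a \emph{subgradient} of $V_0$ at such an $\eta$ if $p=\nabla\varphi(\eta)$ for a $C^2$ function $\varphi$ such that $V_0-\varphi$ has a local minimum at $\eta$. Necessarily $B'p=0$. Our condition is that, for every such $\eta$ and $p$,
\begin{equation}\label{eq:HJ}
\min_{\xi\in\Gamma(\eta)}H(\xi,p)\;\le\;0\;\le\;\max_{\xi\in\Gamma(\eta)}H(\xi,p).
\end{equation}
It is invariant under linear changes of coordinates. It involves only the shadow of $S$ along $\cR(B)$ and the points of $S$ that lie over the edge of this shadow. For $V=\frac12x'\Sigma^{-1}x$, the pairs $(\xi,p)$ that occur are $(\Sigma p,p)$ with $B'p=0$, and so \eqref{eq:HJ} is precisely \eqref{eq:lyap}.

\begin{thm}\label{thm:main}
Let $\Sigma>0$ and let $V$ be a profile. There is a maintainable distribution with mean zero, covariance $\Sigma$ and tail $V$ if and only if $\Sigma$ satisfies \eqref{eq:lyap} and $V$ satisfies \eqref{eq:HJ}. In that case it can be chosen to have a smooth positive density $\rho$, invariant under a $C^\infty$ feedback $u=k(x)$ with $\E|u|<\infty$, in such a way that:
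\begin{itemize}
\item[(i)] if $V$ is convex, then $\E\{u'u\}<\infty$;
\item[(ii)] if $\cR(B)\subseteq\cR(B_1)$, then from every initial state the closed loop is non-explosive and the law of $x(t)$ converges to $\rho$ in total variation.
\end{itemize}
\end{thm}

The necessity of \eqref{eq:HJ} will not use the mean or the covariance. Moreover, \eqref{eq:lyap} always has positive definite solutions, such as the Gramian of $(A-BK,[B_1,B])$ with $A-BK$ Hurwitz. Hence \eqref{eq:HJ} by itself characterizes the maintainable tails. The theorem is an existence statement, and it makes no claim of finite power for nonconvex $V$.

\section{Assignability of tails}\label{sec:proof}

Fix $K$ with $A-BK$ Hurwitz, and choose coordinates in which $(A-BK)+(A-BK)'<0$. Let $Y:=\cR(B)^\perp$ and let $\Pi$ be the orthogonal projection onto $Y$. Then, for some $c>0$,
\begin{equation}\label{eq:dissip}
\delta'A\delta\le-c|\delta|^2\qquad(\delta\in Y).
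\end{equation}
We remain free to multiply the coordinates by a scalar, and will do so in Section~\ref{sec:realize}.

Functions on $Y$ are regarded as functions on $\mR^n$ that are constant along $\cR(B)$. Let $\cT$ be the space of smooth functions on $Y$ that are constant outside a compact set, and put
\[
\cL\varphi(x):=\nabla\varphi(x)'Ax+\tfrac12\tr\big(B_1B_1'\nabla^2\varphi(x)\big).
\]
A probability measure $\mu$ with finite first moment is \emph{balanced} if
\begin{equation}\label{eq:balance}
\int\cL\varphi\,d\mu=0\qquad(\varphi\in\cT).
\end{equation}
Since $B'\nabla\varphi=0$, the input drops out of It\^o's formula for $\varphi(x(t))$. Therefore every maintainable law with finite first moment is balanced.

We record two simple facts. First, if all exponential moments of $\mu$ are finite, a cutoff extends \eqref{eq:balance} to $p'x$, $(p'x)^2$ and $e^{p'x}$ with $p\in Y$. The mean $b$ and the second moment matrix $M$ then belong to the affine space
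\[
\cA:=\{(b,M)\mid Ab\in\cR(B),\ M=M'\text{ satisfies \eqref{eq:lyap}}\}.
\]
Second, the convolution of a balanced measure with one that is balanced for $B_1=0$ is balanced. This follows by integrating the identity
$\cL\varphi(x+e)=\cL[\varphi(\cdot+e)](x)+\nabla\varphi(x+e)'Ae$.

\subsection{Necessity}\label{sec:necessity}

Let $\mu$ be maintainable with tail $V$. By \eqref{eq:ldp}, $\mu(|x|\ge s)\le Ce^{-cs^2}$. Hence $\mu$ is balanced, its moments lie in $\cA$, and its covariance satisfies \eqref{eq:lyap}.

Let $p$ be a subgradient of $V_0$ at $\eta\in Y$. For large $C$, the function $V_0(\eta)+p'(y-\eta)-C|y-\eta|^2$ lies strictly below $V_0$ in a punctured neighborhood of $\eta$ in $Y$. Joining it to the constant $-1$ by a cutoff gives $\varphi\in\cT$ with $\nabla\varphi(\eta)=p$ and $V-\varphi\ge0$, with equality exactly on $\Gamma(\eta)$.

Let $\nu_t$ be the probability measure proportional to $e^{t^2\varphi}\mu_t$, where $\mu_t(F):=\mu(tF)$. Applying \eqref{eq:balance} to $\exp(t^2\varphi(x/t))$ gives
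\[
\int H(x,\nabla\varphi(x))\,d\nu_t(x)=O(t^{-2}).
\]
By \eqref{eq:ldp} and Varadhan's lemma \cite[Section 4.3]{DZ}, the $\nu_t$-mass outside any neighborhood of $\Gamma(\eta)$ tends to zero. Also, $\nu_t(|x|\ge s)\le C\exp\big(t^2(2\sup|\varphi|-cs^2)\big)$, so $|x|$ is uniformly integrable for $t\ge1$. A weak limit point of $\nu_t$ is thus a probability measure on $\Gamma(\eta)$ under which $H(\cdot,p)$ has mean zero. This proves \eqref{eq:HJ}.

\subsection{Two estimates for subsolutions}

For the converse we obtain balanced measures by separation, which requires bounds on functions $\varphi$ for which $\cL\varphi$ is bounded below. The left inequality in \eqref{eq:HJ} will bound $\varphi$ from above, and the right one will bound it from below. The positive constants $c$ and $C$ may change from line to line. They never depend on $\varphi$ or on the points under consideration.

We replace $V$ by the continuous functions
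\[
U(x):=\min_{\xi\in\mR^n}\{V(\xi)+|x-\xi|^4\},\qquad
U_0(y):=\min_{\eta\in Y}\{V_0(\eta)+|y-\eta|^4\}=\min_{\Pi x=y}U(x).
\]
They are nonnegative, and $c|x|^2-C\le U(x)\le|x|^4$. If $p$ is a subgradient of $V_0$ at $\eta\in Y$, differentiation along the ray through $\eta$ gives $p'\eta=2V_0(\eta)$. For $\xi\in\Gamma(\eta)$ we get $c|\xi|^2\le V(\xi)=p'\eta/2$, and therefore
\begin{equation}\label{eq:euler}
|\eta|\le|\xi|\le C|p|.
\end{equation}
The two lemmas below are trivial when $Y=\{0\}$, so their proofs assume $Y\neq\{0\}$.

\begin{lemma}\label{lem:barrier}
Assume the left inequality in \eqref{eq:HJ}. There is a radius $r_0$ with the following property. Let $\Psi$ be smooth on $[0,\infty)$ with $\Psi\ge0$, $\dot\Psi\ge1$ and $\ddot\Psi\le\dot\Psi$, and let $\varphi\in\cT$ satisfy $\cL\varphi\ge-\dot\Psi(U)$ on $\mR^n$. Then, after a constant is added to $\varphi$, we have $\varphi\le\Psi(U_0)$, with equality at a point $y_0\in Y$ such that $|y_0|\le r_0$.
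\end{lemma}

\begin{IEEEproof}
The function $\Psi(U_0)-\varphi$ tends to infinity on $Y$. Let $y_0$ be a minimum point, and normalize the minimum to be zero. Let $\eta$ attain the minimum that defines $s:=U_0(y_0)$, and put $\delta=y_0-\eta$. Then $p=4|\delta|^2\delta$ is a subgradient of $V_0$ at $\eta$. Choose $\xi\in\Gamma(\eta)$ with $H(\xi,p)\le0$ and let $x=\xi+\delta$. Then $\Pi x=y_0$ and $U(x)=s$.

The smooth function $\Psi(V_0(\eta)+|y-\eta|^4)$ touches $\varphi$ from above at $y_0$. Consequently,
\[
-\dot\Psi(s)\le\cL\varphi(x)
\le\dot\Psi(s)\big(p'Ax+C|\delta|^2\big)+\tfrac12\ddot\Psi(s)|B_1'p|^2
\le\dot\Psi(s)\big(H(\xi,p)+p'A\delta+C|\delta|^2\big).
\]
By \eqref{eq:dissip}, $c|\delta|^4\le1+C|\delta|^2$. This bounds $\delta$ and $p$ independently of $\Psi$, and then \eqref{eq:euler} bounds $\eta$ and $y_0$.
\end{IEEEproof}

\begin{lemma}\label{lem:estimate}
Assume \eqref{eq:HJ}. Let $\varphi\in\cT$ satisfy $\cL\varphi\ge-e^U$, and normalize it as in Lemma~\ref{lem:barrier} with $\Psi=\exp$. Then
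\[
\int_{\delta\in Y,\ |\delta|\le1}|\varphi(\eta+\delta)|\,d\delta\le Ce^{V_0(\eta)}\qquad(\eta\in Y).
\]
\end{lemma}

\begin{IEEEproof}
Put $\psi=e^{U_0}$ and $\Phi=\psi-\varphi\ge0$.

\emph{Step 1: bounded sets.} We claim that, for every $r$,
\begin{equation}\label{eq:local}
\int_{y\in Y,\ |y|\le r}\Phi(y)\,dy\le C_r .
\end{equation}
Let $dX=AXdt+Bd\tilde w+B_1dw$ with $X(0)=y_0$, where $\tilde w$ is an independent Wiener process. Its generator agrees with $\cL$ on $\cT$, and $X(1)$ is a nondegenerate Gaussian vector by controllability. Given $X(1)=x$, the path is a linear function of $(y_0,x)$ plus a continuous Gaussian process whose law does not depend on $(y_0,x)$. So there is an $\bar r$ such that, whenever $|y_0|\le r_0$ and $|x|\le r+1$, the path stays in the open ball of radius $\bar r$ with conditional probability at least $1/2$.

Let $\tau$ be the smaller of $1$ and the exit time from that ball. On $\{|x|\le r+1\}$, the law of $X(\tau)$ dominates a fixed positive multiple of Lebesgue measure. Dynkin's formula and $\varphi(y_0)\ge0$ give $\E\varphi(X(\tau))\ge-\max_{|x|\le\bar r}e^{U}$. Hence $\E\Phi(X(\tau))\le2\max_{|x|\le\bar r}e^{U}$, and \eqref{eq:local} follows.

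\emph{Step 2: a kernel adapted to a destabilizing gain.} By controllability there are $K_+$ and $P>0$ with $P(A-BK_+)+(A-BK_+)'P>0$. For $\delta\in Y$, let $\hat\delta$ minimize $x'Px$ over $\delta+\cR(B)$. Then $\hat\delta$ is linear in $\delta$ and $B'P\hat\delta=0$. Define $\omega(\delta)=(\hat\delta'P\hat\delta)^2$, whose gradient is $4(\hat\delta'P\hat\delta)P\hat\delta$. After scaling $P$, we have
\begin{equation}\label{eq:omega}
\omega(\delta)\ge2|\hat\delta|^4\ge2|\delta|^4,\qquad
\nabla\omega(\delta)'A\hat\delta\ge c|\delta|^4 .
\end{equation}
If $V_0(\eta)<\infty$ and $\xi\in\Gamma(\eta)$, the definition of $U$ gives
\begin{equation}\label{eq:dominate}
\psi(\eta+\delta)\le e^{U(\xi+\hat\delta)}\le e^{V_0(\eta)+\omega(\delta)/2}.
\end{equation}
Set
\[
\bar\Phi(\eta):=\int_Y\Phi(\eta+\delta)e^{-\omega(\delta)}d\delta,\qquad
\Theta:=\sup_Y\bar\Phi e^{-V_0}.
\]
The function $\bar\Phi$ is positive, and it is smooth because $\psi(y)\le e^{|y|^4}$. Since $|\varphi|\le\Phi+\psi$, it suffices to prove $\Theta\le C$.

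By \eqref{eq:dominate}, $\bar\Phi e^{-V_0}\le C_0+Ce^{-V_0}\sup|\varphi|$, where $C_0:=1+\int e^{-\omega/2}$. We may assume $\Theta>C_0$. The upper semicontinuous function $\bar\Phi e^{-V_0}$ then attains its supremum at some $\eta$, with $V_0(\eta)<\infty$.

\emph{Step 3: the maximum point is bounded.} Let $\langle\cdot\rangle$ denote the average with respect to the probability density $\Phi(\eta+\delta)e^{-\omega(\delta)}/\bar\Phi(\eta)$. Since $V_0-\log\bar\Phi$ is minimal at $\eta$, the vector
\[
p:=\nabla\log\bar\Phi(\eta)=\langle\nabla\omega\rangle
\]
is a subgradient of $V_0$ there. Choose $\xi\in\Gamma(\eta)$ with $H(\xi,p)\ge0$. Integration by parts gives
\[
\int_Y\cL\varphi(\xi+\hat\delta)\,e^{-\omega}d\delta=\int_Y\varphi(\eta+\delta)Z(\delta)\,e^{-\omega}d\delta,
\]
where
\[
Z:=H(\xi,\nabla\omega)+\nabla\omega'A\hat\delta-\dv_\delta(\Pi A\hat\delta)-\tfrac12\tr(B_1B_1'\nabla^2\omega).
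\]
Substitute $\varphi=\psi-\Phi$ on the right. Using $\cL\varphi\ge-e^U$, the bound $|Z|\le C(1+|\xi|)(1+|\delta|)^6$, and \eqref{eq:dominate}, we obtain
\[
\bar\Phi(\eta)\langle Z\rangle
\le\int_Y\Big(\psi(\eta+\delta)|Z|+e^{U(\xi+\hat\delta)}\Big)e^{-\omega}d\delta
\le C(1+|\xi|)e^{V_0(\eta)} .
\]
As $\Theta\ge1$, this gives $\langle Z\rangle\le C(1+|\xi|)$.

On the other hand, $Z\ge H(\xi,\nabla\omega)+c|\delta|^4-C$ by \eqref{eq:omega}. Since $H(\xi,\cdot)$ is convex, Jensen's inequality gives $\langle H(\xi,\nabla\omega)\rangle\ge H(\xi,p)\ge0$. Together with \eqref{eq:euler}, these bounds yield
\[
\langle|\delta|^4\rangle\le C(1+|\xi|)\le C(1+|p|)\le C\big(1+\langle|\delta|^4\rangle^{3/4}\big).
\]
Thus $\langle|\delta|^4\rangle$, $p$ and $\eta$ are bounded. By Markov's inequality, at least half of the integral defining $\bar\Phi(\eta)$ comes from a fixed ball. Now \eqref{eq:local} gives $\Theta\le\bar\Phi(\eta)\le C$.
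\end{IEEEproof}

\subsection{Construction of balanced measures}

Let $\cM$ be the convex set of balanced measures with $\int e^Ud\mu<\infty$. We use Lemma~\ref{lem:separation} of the Appendix. It says that, if $f$ is continuous and superlinear and no $\varphi\in\cT$ satisfies $\cL\varphi+f\ge0$, then some balanced $\mu$ has $\int f\,d\mu\le0$.

\begin{prop}\label{prop:lower}
Assume \eqref{eq:HJ}. There is a $\mu\in\cM$ such that, for all $\xi\in\mR^n$,
\begin{equation}\label{eq:lower}
\mu\big(\{x:\,|x-\xi|\le1+\sqrt n\}\big)\ge c\,(1+|\xi|)^{-n-2}e^{-V(\xi)} .
\end{equation}
\end{prop}

\begin{IEEEproof}
Let $\chi:\mR^n\to[0,1]$ be smooth, not identically zero, and supported in the unit ball. Given $\xi$ with $V(\xi)<\infty$, put
\[
f(x)=e^{U(x)}-C_1(1+|\xi|)e^{V(\xi)}\chi(x-\xi).
\]
Suppose that $\cL\varphi+f\ge0$. Then Lemma~\ref{lem:estimate} applies to $\varphi$. Multiply the inequality by $\chi(x-\xi)$, integrate over $\mR^n$, and move the derivatives off $\varphi$. Since $V_0(\Pi\xi)\le V(\xi)$, and $U\le V(\xi)+1$ on the domain of integration, we find
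\[
C_1(1+|\xi|)e^{V(\xi)}\int\chi^2\le C(1+|\xi|)e^{V(\xi)} .
\]
This is false for a large $C_1$, independent of $\xi$. For that $C_1$, Lemma~\ref{lem:separation} provides $\mu_\xi\in\cM$ with
\[
I_\xi:=\int e^Ud\mu_\xi\le C_1(1+|\xi|)e^{V(\xi)}\mu_\xi(|x-\xi|\le1).
\]
In each closed unit lattice cube on which $V\not\equiv\infty$, choose a minimizer $\xi_i$ of $V$. The function $e^U$ has a finite integral against $\sum_i(1+|\xi_i|)^{-n-1}\mu_{\xi_i}/I_{\xi_i}$. The normalization of this measure belongs to $\cM$ and satisfies \eqref{eq:lower}.
\end{IEEEproof}

\begin{prop}\label{prop:moments}
Assume the left inequality in \eqref{eq:HJ}. Every pair in $\cA_+:=\{(b,M)\in\cA\mid M>bb'\}$ consists of the mean and the second moment matrix of some $\mu\in\cM$.
\end{prop}

\begin{IEEEproof}
The moments of members of $\cM$ form a convex subset of $\cA$, and $\cA_+$ is open in $\cA$. A convex set in finite dimensions contains the interior of its closure, so it suffices to show that each $(b,M)\in\cA_+$ lies in the closure. By separation, it suffices to take a polynomial $q$ of degree at most two, with negative mean under $\cN(b,M-bb')$, and to find $\mu\in\cM$ with $\int q\,d\mu\le0$.

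The matrix $M-bb'$ satisfies \eqref{eq:lyap}, and this equation is unchanged when $B_1$ is replaced by $[B_1,B]$. By \cite[Theorem 4]{CGP} and $Ab\in\cR(B)$, there are a stabilizing gain $K_1$ and a constant $u_1$ for which
\[
dX=\big((A-BK_1)X+Bu_1\big)dt+Bd\tilde w+B_1dw
\]
has invariant law $\cN(b,M-bb')$. Its generator agrees with $\cL$ on $\cT$.

Choose $C_2\ge1$ with $q\le C_2(1+U)$. For $\epsilon>0$ put
\[
f_\epsilon=q+\epsilon e^U,\qquad \Psi_\epsilon(s)=C_2(1+s)^2+\epsilon e^s .
\]
Suppose that $\cL\varphi+f_\epsilon\ge0$. Since $f_\epsilon\le\dot\Psi_\epsilon(U)$, Lemma~\ref{lem:barrier} applies. Start $X$ at the resulting point $y_0$, and let $\tau$ be the smaller of $T$ and the exit time from the ball of radius $r$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
0\le\varphi(y_0)\le\E\Big\{\Psi_\epsilon\big(U(X(\tau))\big)+\int_0^\tau f_\epsilon(X(t))dt\Big\}.
\end{equation}
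Let $\epsilon\to0$ and then $r\to\infty$. Since $U$ and $q$ have polynomial growth, the last expression converges, uniformly in $|y_0|\le r_0$, to
\[
\E\Big\{C_2\big(1+U(X(T))\big)^2+\int_0^Tq(X(t))dt\Big\}\le C-cT ,
\]
where $c$ and $C$ do not depend on $T$. We can therefore fix $T$, $r$ and $\epsilon$ so that the last expression in \eqref{eq:dynkin} is negative for all $|y_0|\le r_0$. For this $\epsilon$ no such $\varphi$ exists, and Lemma~\ref{lem:separation} gives the required $\mu$.
\end{IEEEproof}

\subsection{Realization by state feedback}\label{sec:realize}

\begin{prop}\label{prop:feedback}
Every positive balanced density $\rho$ in the Schwartz class is invariant under a $C^\infty$ feedback with $\E|u|<\infty$, for which assertion (ii) of Theorem~\ref{thm:main} holds.
\end{prop}

\begin{IEEEproof}
Write $x=y+z$ with $y\in Y$ and $z\in\cR(B)$. By \eqref{eq:balance}, the Schwartz function
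\[
g:=\tfrac12\tr(B_1B_1'\nabla^2\rho)-\dv(\rho Ax)
\]
satisfies $\int g(y+z)dz=0$ for every $y$. Let $\chi_0$ be a smooth probability density supported in the unit ball of $\cR(B)$, and let $z_*:Y\to\cR(B)$ be smooth. Define the $\cR(B)$-valued field
\begin{equation}\label{eq:flux}
j(y+z):=\int_0^1\!\int_{\cR(B)}v\,g(y+z_0)\,\chi_0(z_1-z_*(y))\,dv\,ds,
\qquad z_0=z-sv,\quad z_1=z+(1-s)v .
\end{equation}
On the support of the integrand, $|z_0|\ge|v|-|z_*(y)|-1$. We may thus differentiate under the integral, and $j$ is smooth. On the product $g\chi_0$, the operator $v'\nabla_z$ equals $-\partial_s$. Hence
\[
\dv j=g(y+z)\int\chi_0\,dv-\chi_0(z-z_*(y))\int g(y+z-v)\,dv=g(y+z).
\]
Take $z_*=0$. The change of variables $(z,v)\mapsto(z_0,z_1)$ shows that $\int|j|\,dx<\infty$. The rest of the proof applies to any $z_*$ for which this integral is finite.

Put $k=B^\dagger j/\rho$, with $B^\dagger$ the pseudoinverse. Then $\rho$ solves the stationary Fokker--Planck equation with drift $Ax+Bk(x)$, and this drift is $\rho$-integrable. The superposition principle \cite[Theorem 2.5]{T} states that a weakly continuous probability solution of a Fokker--Planck equation, with integrable coefficients, gives the marginals of a solution of the martingale problem. The drift is locally Lipschitz, so solutions are unique up to explosion. It follows that the closed loop started from $\rho$ does not explode and has law $\rho$ at all times.

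Now let $\cR(B)\subseteq\cR(B_1)$. By Girsanov's theorem, on bounded time intervals and up to the exit from any ball, the law of the closed loop is equivalent to that of $dx=Axdt+B_1dw$. The pair $(A,B_1)$ is controllable. Hence, for every initial state and every $t>0$, the law of $x(t)$ on the event of survival to time $t$ is equivalent to Lebesgue measure. There is no explosion from almost every initial state, and so, by the Markov property, there is none after any time $t>0$. Letting $t\to0$ excludes explosion altogether. Finally, by Doob's theorem \cite{KS}, mutually equivalent transition probabilities converge in total variation to the invariant probability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Choose $K_0$ so that $A-BK_0$ has distinct eigenvalues on the imaginary axis. Its flow preserves volume and some Euclidean norm $\|\cdot\|$. The density $\kappa\propto\exp(-\|x\|^4)$ is therefore balanced for $B_1=0$. Scale $\|\cdot\|$ so that the covariance $\Sigma_0$ of $\kappa$ satisfies $\Sigma_0<\Sigma$. Then $(0,\Sigma-\Sigma_0)\in\cA_+$. Next put $\epsilon=1/10$, and scale the coordinates so that $|\cdot|$ is large enough, relative to $\|\cdot\|$, to give
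\begin{equation}\label{eq:scale}
(1-\epsilon)\|x+e\|^4\le|x|^4+(1-\epsilon/2)\|e\|^4\qquad(x,e\in\mR^n).
\end{equation}

\emph{The covariance.} Let $\mu_1$ be given by Proposition~\ref{prop:lower}. Its moments lie in $\cA$, and $\cA_+$ is open in $\cA$. For small $\theta>0$, Proposition~\ref{prop:moments} thus gives $\mu_2\in\cM$ such that $\mu=\theta\mu_1+(1-\theta)\mu_2$ has moments $(0,\Sigma-\Sigma_0)$. This $\mu$ belongs to $\cM$ and satisfies \eqref{eq:lower}. The density $\rho:=\mu*\kappa$ is positive, balanced and of Schwartz class, with mean zero and covariance $\Sigma$. Proposition~\ref{prop:feedback} supplies the feedback and assertion (ii).

\emph{The tail.} The lower bound in \eqref{eq:ldp} for $\mu$ follows from \eqref{eq:lower}. For the upper bound, we have $\mu(tF)\le C\exp(-\inf_{tF}U)$ and
\[
t^{-2}\inf_{tF}U=\inf_{x\in F,\ \xi\in\mR^n}\{V(\xi)+t^2|x-\xi|^4\}.
\]
The right side tends to $\inf_FV$, because $F$ is closed and $V$ has compact sublevel sets. So $\mu$ has tail $V$. The tails of $\kappa$ are lighter than every Gaussian, and hence $\rho$ has tail $V$ by exponential equivalence \cite[Theorem 4.2.13]{DZ}.

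\emph{The power.} Let $V$ be convex. Then $G(x):=\min_\xi\{V(\xi)+\|x-\xi\|^4\}$ is finite, nonnegative and convex, and
\[
G(x)\ge c|x|^2-C,\qquad G(x+e)\le(1+\epsilon)G(x)+C\quad\text{for }|e|\le1 .
\]
Applying \eqref{eq:lower} at the minimizer in $G(x)$ gives
\begin{equation}\label{eq:rholower}
\rho\ge c\,e^{-(1+\epsilon)G}.
\end{equation}
By \eqref{eq:scale}, $U(\zeta)+(1-\epsilon/2)\|x-\zeta\|^4\ge(1-\epsilon)G(x)$ for all $\zeta$. Since $\int e^Ud\mu<\infty$, the density $\rho$ and its first two derivatives are $O(e^{-(1-\epsilon)G})$. Therefore $|g|\le Ce^{-(1-2\epsilon)G}$.

By convexity and a partition of unity, there is a smooth $z_*$ with $G(y+z_*(y))\le1+\min_zG(y+z)$. Use it in \eqref{eq:flux}. On the support of the integrand, $G(y+z_1)\le(1+\epsilon)G(y+z_0)+C$. Since $z=(1-s)z_0+sz_1$ and $v=z_1-z_0$, it follows that
\[
G(y+z)\le(1+\epsilon)G(y+z_0)+C,\qquad |v|^2\le C\big(1+G(y+z_0)\big).
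\]
Thus $|g(y+z_0)|\le C\exp\big(-\frac{1-3\epsilon}{1+\epsilon}G(y+z)-c|v|^2\big)$, and so $|j|\le Ce^{-7G/11}$. In particular $j$ is integrable. Because $14/11>11/10$, the bound \eqref{eq:rholower} gives $\int|j|^2/\rho\,dx<\infty$, which is assertion (i).
\end{IEEEproof}

\section{Lighter and heavier tails}\label{sec:convex}

\subsection{Convex shapes and attainable tail bounds}

For a compact convex set $S$ containing the origin, let $h_S(p)=\max_{x\in S}p'x$. In this case \eqref{eq:HJ} takes a form close to \eqref{eq:lyap}.

\begin{prop}\label{prop:convex}
The profile with convex shape $S$ satisfies \eqref{eq:HJ} if and only if, for every $p$ with $B'p=0$, there is an $x\in S$ with $p'x=h_S(p)$ and
\begin{equation}\label{eq:convex}
2h_S(p)\,p'Ax+|B_1'p|^2=0 .
\end{equation}
Likewise, the left inequality in \eqref{eq:HJ} corresponds to \eqref{eq:convex} with ``$\le$'' in place of ``$=$''.
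\end{prop}

\begin{IEEEproof}
The convex conjugate of $V$ is $W=\frac12h_S^2$, and that of $V_0$ on $Y$ is $W|_Y$. The stated condition says that
\[
\Delta(p):=\{\Pi\xi\mid\xi\in\partial W(p),\ H(\xi,p)=0\}
\]
is nonempty for all $p\in Y$. For $\eta\in\partial(W|_Y)(p)$ we have $\Gamma(\eta)=\{\xi\in\partial W(p)\mid\Pi\xi=\eta\}$. This set is convex and $H(\cdot,p)$ is affine, so \eqref{eq:HJ} says that $\Delta(p)=\partial(W|_Y)(p)$.

The sets $\Delta(p)$ are compact convex subsets of $\partial(W|_Y)(p)$, and their graph is closed. If they are all nonempty, they contain the gradient of $W|_Y$ wherever it exists. Hence $\Delta(p)$ contains the closed convex hull of the limits of gradients at points tending to $p$. For a finite convex function this hull is the whole subdifferential \cite[Theorem 25.6]{R}. The same argument applies with $H\le0$.
\end{IEEEproof}

The next result covers all maintainable laws, whether or not they have a tail in the sense of \eqref{eq:ldp}.

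\begin{cor}\label{cor:bounds}
Let $D$ be compact and convex with $0\in D$. The following are equivalent.
\begin{itemize}
\item[(a)] Some maintainable $\mu$ satisfies
\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}t^{-2}\log\int e^{tp'x}d\mu\le\tfrac12h_D(p)^2\qquad(p\in\mR^n).
\end{equation}
\item[(b)] $D$ contains a convex shape that satisfies \eqref{eq:convex} with ``$\le$''.
\item[(c)] $D$ contains a convex shape that satisfies \eqref{eq:convex}.
\end{itemize}
In that case \eqref{eq:bound} is achieved by a smooth static feedback of finite power, with any prescribed covariance $\Sigma>0$ that satisfies \eqref{eq:lyap}.
\end{cor}

\begin{IEEEproof}
Clearly (c) implies (b). Theorem~\ref{thm:main} and Varadhan's lemma show that (c) implies (a) and the last assertion.

Each of (a) and (b) yields a balanced $\mu$ that satisfies \eqref{eq:bound}. This is immediate for (a). For (b), apply Proposition~\ref{prop:moments} to the profile of the given shape $S$, take any $\mu\in\cM$, and use
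\[
tp'x-U(x)\le\tfrac12t^2h_S(p)^2+C|tp|^{4/3}.
\]

It remains to derive (c) from such a $\mu$. Let $\Lambda(p)=\log\int e^{p'x}d\mu$ and $W(p)=\limsup_{t\to\infty}t^{-2}\Lambda(tp)$. The function $W$ is convex and homogeneous of degree two, and $0\le W\le\frac12h_D^2$. So $W=\frac12h_{S_1}^2$ for a convex shape $S_1\subseteq D$.

Fix $p\in Y$ and a sequence $t_i\to\infty$ that realizes $W(p)$. Put $\xi_i=\nabla\Lambda(t_ip)/t_i$. Applying \eqref{eq:balance} to $e^{t_ip'x}$ gives $H(\xi_i,p)=0$. By convexity,
\[
t_i^{-2}\Lambda(t_i(p+e))\ge t_i^{-2}\Lambda(t_ip)+\xi_i'e\qquad(e\in\mR^n).
\]
Hence the $\xi_i$ are bounded, and any limit point $\xi$ lies in $\partial W(p)$ and satisfies $H(\xi,p)=0$. This is \eqref{eq:convex} for $S_1$.
\end{IEEEproof}

The choice $D=\{0\}$ shows that a law with $\int e^{a|x|^2}d\mu<\infty$ for all $a$ can be maintained if and only if $\cR(B_1)\subseteq\cR(B)$. The range condition found in \cite{MR} for linear feedback is thus an obstruction for every controller.

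\subsection{Tails heavier than Gaussian}

For heavier tails the noise drops out of the condition, and only the constraint due to $(A,B)$ remains.

\begin{cor}
Let $0<\alpha<2$ and let $V$ be a profile. Some maintainable law satisfies \eqref{eq:ldp}, with $t^{-\alpha}$ in place of $t^{-2}$ and $V^{\alpha/2}$ in place of $V$, if and only if $V$ satisfies \eqref{eq:HJ} with $B_1$ replaced by $0$.
\end{cor}

\begin{IEEEproof}
For necessity, repeat Section~\ref{sec:necessity} with the test function $\exp(t^\alpha\varphi(x/t))$. The noise terms are now $O(t^{\alpha-2})$. At nonzero $\eta\in Y$, the subgradients of $V_0^{\alpha/2}$ are positive multiples of those of $V_0$. At $\eta=0$ there is nothing to prove, since $\Gamma(0)=\{0\}$.

For sufficiency, apply Theorem~\ref{thm:main} with $B_1=0$ to obtain a random vector $X$ with tail $V$. Let $\lambda>0$ be independent of $X$, with $\Pr(\lambda>s)=\exp(-s^\beta)$ and $\beta=2\alpha/(2-\alpha)$. Dilations and mixtures preserve balance when $B_1=0$, so the law of $\lambda X$ is balanced for $B_1=0$.

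The pair $(t^{\alpha/2-1}\lambda,\,t^{-\alpha/2}X)$ satisfies a large deviation principle with speed $t^\alpha$ and rate $s^\beta+V(x)$, $s\ge0$. By the contraction principle \cite[Theorem 4.2.1]{DZ}, $\lambda X/t$ has rate
\[
\inf_{s>0}\{s^\beta+s^{-2}V\}=c\,V^{\alpha/2}.
\]
A fixed dilation makes $c=1$. Now add an independent $\cN(0,\Sigma)$ vector, where $\Sigma>0$ satisfies \eqref{eq:lyap}. This leaves the rate unchanged and gives a positive Schwartz density that is balanced for the given $B_1$. Proposition~\ref{prop:feedback} completes the proof.
\end{IEEEproof}

\section{Examples}\label{sec:example}

\subsubsection*{Inertial particles}
We return to \eqref{eq:inertial}, which is the example of \cite{CGP}. Let $S$ be any shape, and let $[-a_-,a_+]$ be its projection on the position axis. If $a_+$ or $a_-$ is zero, then \eqref{eq:HJ} fails at the origin. Otherwise $V_0=x_1^2/(2a_\pm^2)$ for $\pm x_1\ge0$, and $H=p_1x_2+p_1^2/2$. So $S$ can be maintained if and only if $a_\pm>0$ and the convex hull of $S$ contains the two points
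\[
\Big(a_+,\,-\frac1{2a_+}\Big)\qquad\text{and}\qquad\Big(-a_-,\,\frac1{2a_-}\Big).
\]
No disc satisfies this condition. The rectangle $[-a,a]\times[-b,b]$ satisfies it exactly when $ab\ge1/2$, and so does the union of its two diagonals.

The segment joining $\pm(a,-1/(2a))$ is a convex shape for which the half-widths in position and velocity have product exactly $1/2$. It can be maintained with finite power, together with any admissible covariance $\Sigma>0$, such as the one used in \cite{CGP}. In contrast, the corresponding product $\sqrt{\Sigma_{11}\Sigma_{22}}$ exceeds $1/2$ for every nondegenerate stationary Gaussian law.

\subsubsection*{A tail lighter than linear feedback allows}
Let $x=(y,z)\in\mR^2\times\mR$ and
\[
dy=(A_0y+e_1z)dt+dw,\qquad dz=u\,dt,\qquad
A_0=I+J,\qquad J=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},
\]
where $\Omega>0$ and $e_1=[1,\,0]'$. This is an unstable oscillator driven by a force $z$.

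The matrix $Q=\int_0^\infty e^{-A_0t}e_1e_1'e^{-A_0't}dt$ is positive definite with trace $1/2$, so $\tr Q^{-1}\ge8$. It satisfies $A_0Q+QA_0'=e_1e_1'$. Pairing \eqref{eq:lyap} with $Q^{-1}$ and completing the square gives
\[
\operatorname{Var}z=\tr Q^{-1}+\operatorname{Var}(z+e_1'Q^{-1}y)\ge8 .
\]
Every stationary Gaussian law therefore has $\Pr(|z|>t)\ge\exp(-(1+o(1))t^2/16)$.

Now let $S_0\subset\mR^2$ have support function $h_0(p)=\int_0^\infty e^{-2t}|e_1'e^{-J't}p|\,dt$, and put $S=\sqrt5\,(S_0\times[-1,1])$. We have
\[
h_0(e^{A_0's}p)=e^{-s}\int_{-s}^\infty e^{-2t}|e_1'e^{-J't}p|\,dt .
\]
Differentiating at $s=0$ shows that $p'A_0y=|p_1|-h_0(p)$ whenever $y\in S_0$ and $p'y=h_0(p)$. At the point $x=\sqrt5\,(y,-\operatorname{sign}p_1)$, the left side of \eqref{eq:convex} is thus $|p|^2-10h_0(p)^2$.

As $\Omega\to\infty$, $h_0(p)\to|p|/\pi$ uniformly on the unit circle. Since $\pi^2<10$, condition (b) of Corollary~\ref{cor:bounds} holds with $D=S$ for large $\Omega$. A smooth feedback of finite power then maintains a law with
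\[
\Pr(|z|>t)\le\exp\big(-(1+o(1))\,t^2/10\big).
\]

\section{Appendix}

\begin{lemma}\label{lem:separation}
Let $f:\mR^n\to\mR$ be continuous, with $f(x)/|x|\to+\infty$ as $|x|\to\infty$. Suppose that no $\varphi\in\cT$ satisfies $\cL\varphi+f\ge0$ everywhere. Then there is a balanced $\mu$ with $\int f\,d\mu\le0$.
\end{lemma}

\begin{IEEEproof}
For each $a$, the probability measures with $\int f\,d\mu\le a$ form a weakly compact set $\mathcal P_a$ on which $|x|$ is uniformly integrable. Since $\cL\varphi$ is continuous and of linear growth, the map $\mu\mapsto\int\cL\varphi\,d\mu$ is continuous on $\mathcal P_a$.

Fix $\varphi_1,\dots,\varphi_\ell\in\cT$. Consider the convex set of vectors
\[
\Big(\int\cL\varphi_1\,d\mu,\ \dots,\ \int\cL\varphi_\ell\,d\mu,\ s\Big),
\]
where $\mu$ is a finitely supported probability measure and $s\ge\int f\,d\mu$. Suppose that the origin is not in its closure. Strict separation then gives a linear combination $\varphi$ of the $\varphi_i$ and numbers $\lambda\ge0$, $\gamma>0$ with $\cL\varphi+\lambda f\ge\gamma$ everywhere. As $f$ is bounded below, we may increase $\lambda$ slightly and retain $\cL\varphi+\lambda f\ge0$. Division by $\lambda$ contradicts the hypothesis.

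So the origin is in the closure. By compactness of $\mathcal P_1$ and lower semicontinuity of $\mu\mapsto\int f\,d\mu$, some $\mu\in\mathcal P_0$ has $\int\cL\varphi_i\,d\mu=0$ for $i=1,\dots,\ell$. The closed sets $\{\mu\in\mathcal P_0\mid\int\cL\varphi\,d\mu=0\}$, $\varphi\in\cT$, thus have the finite intersection property, and hence a common point.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{CGP} Y.~Chen, T.~T. Georgiou and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, part II,'' arXiv:1410.3447, 2014.

\bibitem{HS} A.~Hotz and R.~E. Skelton, ``Covariance control theory,'' \emph{Int. J. Control}, vol.~46, 1987.

\bibitem{G} T.~T. Georgiou, ``The structure of state covariances and its relation to the power spectrum of the input,'' \emph{IEEE Trans. Automat. Control}, vol.~47, 2002.

\bibitem{LT} F.~Liu and P.~Tsiotras, ``Reachability and controllability analysis of the state covariance for linear stochastic systems,'' arXiv:2406.14740, 2024.

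\bibitem{BECH} G.~A. Bondar, A.~Eldesoukey, Y.~Chen and A.~Halder, ``Nonlinear non-Gaussian density steering with input and noise channel mismatch: Sinkhorn with memory for solving the control-affine Schr\"odinger bridge problem,'' arXiv:2604.23370, 2026.

\bibitem{MR} S.~M. Meerkov and T.~Runolfsson, ``Residence time control,'' \emph{IEEE Trans. Automat. Control}, vol.~33, 1988.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.

\bibitem{BJ} E.~N. Barron and R.~Jensen, ``Semicontinuous viscosity solutions for Hamilton--Jacobi equations with convex Hamiltonians,'' \emph{Comm. Partial Differential Equations}, vol.~15, 1990.

\bibitem{S} R.~H. Stockbridge, ``Time-average control of martingale problems: existence of a stationary solution,'' \emph{Ann. Probab.}, vol.~18, 1990.

\bibitem{FV} W.~H. Fleming and D.~Vermes, ``Convex duality approach to the optimal control of diffusions,'' \emph{SIAM J. Control Optim.}, vol.~27, 1989.

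\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.

\bibitem{B} M.~E. Bogovski\u{\i}, ``Solution of the first boundary value problem for the equation of continuity of an incompressible medium,'' \emph{Soviet Math. Dokl.}, vol.~20, 1979.

\bibitem{DMR} R.~A. Davis, E.~Mulrow and S.~I. Resnick, ``Almost sure limit sets of random samples in $\mR^d$,'' \emph{Adv. Appl. Probab.}, vol.~20, 1988.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{T} D.~Trevisan, ``Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients,'' \emph{Electron. J. Probab.}, vol.~21, 2016.

\bibitem{KS} A.~Kulik and M.~Scheutzow, ``A coupling approach to Doob's theorem,'' \emph{Rend. Lincei Mat. Appl.}, vol.~26, 2015.

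\bibitem{R} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
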